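# The communication cost of attack diagnosis in distributed optimal coordination under link attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication is needed to make every attack on the links of a distributed optimal coordination (DOC) scheme either detected or harmless. The $N$ agents are honest and synchronized, know the graph, and share no secret keys. The attacker is computationally unbounded and knows everything except future coin tosses. Consider rendezvous in $[0,1]^m$ with accuracy $\varepsilon\le(3N)^{-2}$ and miss probability $\delta\le\min\{1/16,1/\log N\}$, and put $R=m\log(1/\varepsilon)$ and $k=\log(1/\delta)$. We prove that $O(R+k\log(1+NR/k))$ bits per link suffice against any number of attacked links, provided the healthy links connect the network. This order is necessary on a ring, even against one attacked link and with unlimited interaction. If no miss is allowed and only healthy connectivity is assumed, every link of a 2-connected network must carry $\Omega(NR)$ bits. For a fixed bound on the number of attacked links, and $k=R$ or $\delta=0$, we give a necessary and sufficient graph condition for $O(R)$ bits per link to suffice. The monitor is applied to the exact coordination of uncertain strict-feedback systems with convex costs, given known bounds on a minimizer and on the gradients.

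## 1 Introduction

In a large cyber-physical system (CPS), physical subsystems follow commands computed by a network of decision-making agents. In distributed optimal coordination (DOC), their outputs must agree on a minimizer of a sum of private costs. Such schemes scale because the agents aggregate information: a link carries a few vectors, however large the network is. Aggregation also helps an attacker, since an altered partial sum looks like a legitimate one.

An and Yang [1] proposed a secure DOC architecture whose aim is that every attack either raises an alarm or leaves convergence intact. Their design uses messages of fixed dimension and asks only that the healthy part of the network be connected. It treats attacks on the measurements sent from the plants to the agents, and leaves open attacks on the communication among the agents. Agents that lie about their own costs rule out exact optimality [2], but link attacks meet no such obstacle. The question is whether the guarantee sought in [1] survives link attacks *without losing scalability*.

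Several lines of work are close to this question. Correcting the errors of $f$ attacked links requires edge connectivity $2f+1$ [3,4]. Efficient algorithms at or above this connectivity are given in [5,6], and capacity bounds for directed acyclic networks in [7]. Detection is possible at lower connectivity, where those algorithms do not apply. Secure aggregation with polylogarithmic congestion on bounded-degree trees is known when keys and cryptographic hash functions are available [8,9]. A linear congestion lower bound is known for one-round aggregation with compromised nodes [10], and tight bounds are known for keyless authentication between two parties [11]. To our knowledge, the cost of detecting link attacks in interactive network computation has not been determined.

We work with honest synchronized agents, a known graph, no secret keys and an unbounded attacker. The bounds below concern rendezvous, with $\varepsilon,\delta,R,k$ as in the abstract. There are three contributions.

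The first is the exact worst-case order of the cost. If the healthy links are connected, then
$$O\big(R+k\log(1+NR/k)\big)$$
bits per link suffice (Theorem 1). No protocol does better on a ring, even against one attacked link (Theorem 2). For $k\le R$ the cost is $\Theta(R+k\log N)$, and for $\delta=0$ it is $\Theta(NR)$. The lower bound is the main technical result. It constructs a stealthy attack against an arbitrary randomized interactive protocol whose messages are too short. We also show that, under healthy connectivity alone, zero-error detection forces every link of a 2-connected network to reveal all the agents' data, when these lie on a suitable grid (Theorem 3).

The second is a characterization of the networks on which diagnosis is scalable. Suppose that at most $f$ links are attacked, with $f$ fixed, and that $k=R$ or $\delta=0$. A family of $(f+1)$-edge-connected networks admits $O(R)$ bits per link if and only if a graph parameter $\beta_f$, the *fragility*, is bounded on it (Theorem 4). For $f=1$ the optimal cost has order $R+k\log(1+\beta_1R/k)$ on every 2-edge-connected network of bounded minimum degree (Theorem 5).

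The third is a secure DOC scheme for the uncertain nonlinear plants of [1], under known bounds on a minimizer and on the gradients (Theorem 6). If the healthy links are connected, then with probability at least $1-\delta$ the outputs converge either to an exact minimizer or, after an alarm, to preset secure states.

## 2 Preliminaries

### 2.1 Notations

The symbol $\log$ denotes the binary logarithm. Entropy, mutual information and relative entropy, in bits, are written $H$, $I$ and $\mathrm{KL}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise. For vectors $X_j$ indexed by agents, $X(U)=\sum_{j\in U}X_j$.

### 2.2 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $N\ge3$ vertices. For $U\subset\mathcal V$, let $\partial U$ be the set of links with exactly one end in $U$.

Fix $f\ge1$ and $A\subseteq\mathcal E$. Call two vertices equivalent if they coincide or are joined by $f+1$ link-disjoint paths in $\mathcal G-A$. Let $c_f(A)$ be the number of equivalence classes. The **fragility** of $\mathcal G$ is
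$$\beta_f=\max_{\emptyset\ne A\subseteq\mathcal E}\frac{c_f(A)-1}{|A|}.\tag{1}$$
For example, deleting one link of a ring leaves a path, so a ring has $\beta_1=N-1$.

**Lemma 1.** Let $\nu=c_f(A)-1$. There are nonempty proper subsets $U_1,\dots,U_\nu$ of $\mathcal V$ such that:

(i) $|\partial U_i\setminus A|\le f$;

(ii) $U_i$ has a vertex outside $U_1\cup\dots\cup U_{i-1}$;

(iii) every link joining two classes lies in some $\partial U_i$.

**Proof.** Take a Gomory–Hu tree of $\mathcal G-A$ [12]. Each tree edge defines a cut whose size is the weight of that edge. The minimum cut between two vertices equals the least weight on their tree path. By Menger's theorem, deleting the tree edges of weight at most $f$ leaves exactly the classes, so there are $\nu$ such edges. Root the tree and list the vertex sets below these edges by increasing size. For (ii), use the top vertex of each set. ∎

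We use two further classical facts. A $2r$-edge-connected multigraph has $r$ edge-disjoint spanning trees [13]. If $\mathcal G$ is 2-vertex-connected and $\{s,t\}\in\mathcal E$, the vertices can be ordered from $s$ to $t$ so that every prefix and every suffix induces a connected graph [14].

## 3 DOC architecture

As in [1], the $j$th physical subsystem is
$$\begin{aligned}\dot x_i^{(j)}&=x_{i+1}^{(j)}+\varphi_i^{(j)}(x_1^{(j)},\dots,x_i^{(j)})\theta_j,\quad i<n,\\ \dot x_n^{(j)}&=\Lambda_ju^{(j)}+\varphi_n^{(j)}(x^{(j)})\theta_j,\qquad y^{(j)}=x_1^{(j)}.\end{aligned}\tag{2}$$
Here $x_i^{(j)}\in\mathbb R^m$, the functions $\varphi_i^{(j)}$ are known and smooth, $\Lambda_j$ is known and nonsingular, and $\theta_j$ is an unknown constant. The local controller measures its own state and receives commands securely from agent $j$. That agent privately knows a cost $g^{(j)}$. The task is to minimize $\sum_jg^{(j)}$.

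**Protocols.** A protocol has a fixed finite sequence of slots. In each slot a specified agent sends one bit over a specified link. The bit may be any function of the sender's cost, its coin tosses so far and the bits it has received. Each agent tosses finitely many independent coins. At the end, agent $j$ outputs a command $r^{(j)}\in\mathbb R^m$ and may raise an alarm. The **load** is the largest number of slots on a link. Rounds and local computation are unrestricted, and the protocol may depend on $\mathcal G$.

**Attacks.** The attacker knows the protocol, the costs, all transmitted bits and all past coin tosses. It chooses the bits delivered on a set $F$ of links, which it may select adaptively. We consider two models.

- $\mathcal A_c$: $F$ is any set for which $\mathcal G-F$ is connected. This is the link version of Assumption 4 in [1].
- $\mathcal A_f$: $|F|\le f$, and $\mathcal G$ is $(f+1)$-edge-connected.

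Every attack in $\mathcal A_f$ belongs to $\mathcal A_c$.

**Objective.** A protocol is **$(\varepsilon,\delta)$-secure** for a class of costs with unique minimizer $y^\star$ if the following hold for all costs in the class.

1. **Optimality.** Without attack there is no alarm, and $\|r^{(j)}-y^\star\|_\infty\le\varepsilon$ for all $j$.
2. **Security.** Under any admissible attack, *failure* has probability at most $\delta$. Failure means that no agent raises an alarm although $\|r^{(j)}-y^\star\|_\infty>\varepsilon$ for some $j$.

Our benchmark is the rendezvous problem, which is also the application in [1]:
$$g^{(j)}(s)=\tfrac12\|s-\eta_j\|^2,\qquad\eta_j\in[0,1]^m.\tag{3}$$
Let $B_c$ and $B_f$ be the least loads of $(\varepsilon,\delta)$-secure protocols for (3) in the two models.

**Assumption 1.** $0<\varepsilon\le(3N)^{-2}$ and $0\le\delta\le\min\{1/16,1/\log N\}$.

This assumption is in force throughout. Define
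$$R=m\log\frac1\varepsilon,\qquad k=\log\frac1\delta,\qquad\Phi(x)=k\log\Big(1+\frac{xR}k\Big).$$
For $\delta=0$, such expressions mean their limits as $k\to\infty$, so $\Phi(x)=xR/\ln2$. The next assumption is used only for exact asymptotic coordination.

**Assumption 2.** The costs are convex and differentiable, their sum has a minimizer in $\mathcal Y=[0,1]^m$, and $\|\nabla g^{(j)}\|_\infty\le\Gamma$ on $\mathcal Y$ for a known $\Gamma$.

**Remark 1.** We count bits because an ideal real-valued channel can encode any amount of data. The optimizers below never read the plant outputs, so the measurement attacks of [1] do not affect them. No theorem of [1] is used.

## 4 Basic DOC under healthy environment

### 4.1 DOC control algorithm

Fix a rooted spanning tree. To sum integer vectors, the agents pass partial sums to the root, which sends the total back down. Out-of-range values, which arise only under attack, are clipped.

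*Rendezvous.* The agents sum the vectors $\lfloor\eta_j/\varepsilon\rfloor$ and multiply the total by $\varepsilon/N$. This meets the optimality objective with load
$$2m\lceil\log(1+N/\varepsilon)\rceil\le4R.\tag{4}$$

*Convex costs.* Start from $s_1=0$. In epoch $t=1,2,\dots$, of unit duration, the agents sum the vectors $\lfloor t\nabla g^{(j)}(s_t)\rfloor$ to obtain $S_t$, and set
$$s_{t+1}=\mathrm{Proj}_{\mathcal Y}\big(s_t-S_t/(Nt^2)\big).\tag{5}$$
The load of epoch $t$ is $O(m\log(Nt(1+\Gamma)))$.

*Physical layer.* We use standard adaptive backstepping [15] and drop the index $j$. A piecewise constant command $r$ generates a reference $\rho$ through $(d/dt+1)^n\rho=r$. Put $\alpha_0=\rho$, $z_0=0$, $z_i=x_i-\alpha_{i-1}$ and $x_{n+1}=\Lambda u$. Recursively,
$$\dot z_i=x_{i+1}+\zeta_i+\omega_i\theta,$$
where $\zeta_i$ and $\omega_i$ are known smooth functions of $x_1,\dots,x_i$, $\hat\theta_1,\dots,\hat\theta_{i-1}$ and $\rho,\dots,\rho^{(i)}$. Choose
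$$\alpha_i=-z_{i-1}-z_i-\zeta_i-\omega_i\hat\theta_i,\qquad\dot{\hat\theta}_i=\omega_i^Tz_i,\qquad u=\Lambda^{-1}\alpha_n.\tag{6}$$

### 4.2 Convergence analysis

The following standard facts are proved in Appendix I.

**Lemma 2.** (a) Under Assumption 2, the sequence (5) converges to a minimizer.

(b) If the command is bounded, all signals of (2) and (6) are bounded. If it also converges, the output converges to the same limit.

## 5 Distributed attack diagnosis

Consider any base protocol of load $\ell$. An agent's *record* of a link lists the bits it sent and received there, in slot order, padded to length $\ell$. A run is *corrupted* if the two records of some link differ. An uncorrupted run coincides with an attack-free run.

A *monitor with miss probability $\delta$* is a protocol executed after the base protocol, over the same attackable links. It never raises an alarm without attack. After any corrupted run, it raises an alarm at some agent with probability at least $1-\delta$. Appending it to an $\varepsilon$-accurate base protocol gives an $(\varepsilon,\delta)$-secure protocol.

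### 5.1 Design of the monitor

The design has the shape of a Merkle tree [16], as in [8]. In place of a cryptographic hash it uses universal hashing [17]. Each hash function is drawn only after its arguments are fixed, as in interactive proofs [18].

#### 5.1.1 Digest generation

Consider a walk with positions $0,\dots,2^J$, each hosted by an agent. A *step* joins two consecutive positions by a path in $\mathcal G$, possibly trivial. Each of its two positions holds an $\ell$-bit string for that step. A *block of level $i$* is a set of positions $\{a2^i,\dots,(a+1)2^i\}$ with $a$ an integer. Put
$$k'=\lceil k+\log J\rceil,\qquad d_0=\ell,\qquad d_i=\min\{2d_{i-1},k'\}.$$
Every position of a level-$i$ block will hold a $d_i$-bit *digest* of that block. The level-0 digests are the given strings. For $i=1,\dots,J$, all blocks of level $i$ proceed as follows.

1. The midpoint relays its digest of the right half along the left half, and its digest of the left half along the right half.
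2. Each position concatenates a digest of the left half with a digest of the right half. It uses its own digest for a half that contains it, and the relayed copy otherwise.
3. If $2d_{i-1}\le k'$, the concatenation is the new digest. Otherwise the root now draws a uniform *seed* from the field with $2^{2d_{i-1}}$ elements and sends it down a spanning tree. The new digest is the first $k'$ bits of the product of the received seed and the concatenation.

One seed serves all blocks of a level. A block is *unanimous* if all its positions hold the same digest of it.

**Lemma 3.** Suppose the two strings of some step differ. Under any attack, the probability that all agents use the root's seeds and the top block is unanimous is at most $\delta$.

**Proof.** Suppose some block of level $i-1$ is not unanimous. Two of its positions then form different concatenations $w\ne w'$ in the parent block, whatever copies they receive. Fix the first such pair. It is determined before the seed $\sigma$ is drawn, so $\sigma(w-w')$ is uniform. Hence $\sigma w$ and $\sigma w'$ have the same first $k'$ bits with conditional probability $2^{-k'}$. If no such collision occurs and all agents use the root's seeds, then every level has a block that is not unanimous. The collisions have total probability at most $J2^{-k'}\le\delta$. ∎

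For the cost, note that $\min\{x,1\}\le2[\log(1+2x)-\log(1+x)]$ for $x\ge0$. Apply this with $x=2^i\ell/k'$ and sum:
$$\sum_{i=0}^Jd_i\le\ell+2k'\log\big(1+2^{J+1}\ell/k'\big).$$
We shall always have $2\le2^J\le2N^2$, so Assumption 1 gives $k\le k'\le3k$. Therefore
$$\sum_{i=0}^Jd_i=O\big(\ell+k\log(1+2^J\ell/k)\big).\tag{7}$$

#### 5.1.2 Decision logic

Suppose the base protocol uses only the links of a connected spanning subgraph with $L$ links. Take a walk traversing each of them twice, and pad it with trivial steps to length $2^J<4L$. The strings of a step are the two records of its link, or zeros for a trivial step.

After the digests are generated, each agent compares the top digests of the positions it hosts. It then exchanges its seeds and one top digest with every neighbor in $\mathcal G$. Any mismatch raises an alarm.

**Theorem 1.** In model $\mathcal A_c$ this monitor has miss probability $\delta$ and load $O(\ell+k\log(1+L\ell/k))$. Consequently, every connected graph satisfies
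$$B_c=O(R+\Phi(N)).$$

**Proof.** Without attack every block is unanimous, so there is no alarm. Now suppose the base run is corrupted and no alarm occurs. The healthy links form a connected spanning graph. Hence all agents hold the root's seeds, and the top block is unanimous. By Lemma 3 this has probability at most $\delta$.

At level $i$ a link carries at most $2d_{i-1}$ relayed bits, $2d_{i-1}$ seed bits and $4d_{i-1}$ bits for the seed comparison. The final comparison takes $2d_J$ bits. The load is thus at most $8\sum_id_i$, and (7) applies. For the last claim use (4), with $L=N-1$. ∎

### 5.2 Detectability limits and construction of stealthy attacks

We now give the main lower bound.

**Theorem 2.** Let $\mathcal G$ be $(f+1)$-edge-connected with minimum degree $d$. Under Assumption 1,
$$B_f\ge\max\Big\{\frac R{2d},\ \frac{\Phi(\beta_f)}{24f}\Big\}.$$

Fix a secure protocol of load $B$. Let $q=\lceil\varepsilon^{-1/2}\rceil$ and take
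$$\eta_j=3N\varepsilon X_j,\qquad X_j\in\{0,\dots,q-1\}^m,\tag{8}$$
with the $X_j$ independent and uniform. These points lie in $[0,1]^m$, and $y^\star=3\varepsilon X(\mathcal V)$. An $\varepsilon$-accurate command therefore determines $X(\mathcal V)$. Each $X_j$ has entropy $R_0=m\log q$, where $R_0\ge R/2$ and $R_0>3$.

Let $P$ be the law of an attack-free run; all entropies refer to $P$. Let $M_t$ be the bit of slot $t$. For a set $W$ of links, let $\Pi_W$ be the bits on $W$, and $\Pi_W^{<t}$ those before slot $t$. For $Y\subseteq W$ define
$$h(Y|W)=\sum_{\text{slots }t\text{ of }Y}H(M_t\mid\Pi_W^{<t}).$$
Each term is nonincreasing in $W$. Also $0\le h(Y|W)\le|Y|B$, and $h(W|W)=H(\Pi_W)$ by the chain rule.

Given $U\subset\mathcal V$ and $W\subseteq\mathcal E$, draw two attack-free runs that share $\Pi_W$ and are conditionally independent given it. In their *splice*, the agents outside $U$ have the inputs, coins and records of the first run. The agents in $U$ have those of the second. No agent raises an alarm in a splice. An attacker must act causally, and the next lemma measures how well it can imitate a splice.

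**Lemma 4.** Let $F=\partial U\setminus W$, and let $Q$ be the law of the splice. There is an attack on $F$ under which the law $P_a$ of the run satisfies
$$\mathrm{KL}(Q\|P_a)=h(W|W)-h(W|W\cup F).$$

**Proof.** A *history* is a value of $\Pi_{W\cup F}$. Let $p_t(\cdot|y)$ be the attack-free law of $M_t$ given the part of history $y$ before slot $t$.

The attacker maintains a history $y=(w,u)$ for $\mathcal V\setminus U$ and a history $y'=(w,u')$ for $U$. They share the part $w$ on $W$, which the attacker only reads. In a slot of $F$, it enters the transmitted bit in the sender's history. It delivers a fresh sample from $p_t$ given the receiver's history, and enters that sample there. After a history of probability zero it acts arbitrarily.

Let $\xi$ and $\xi'$ be the inputs and coins of $\mathcal V\setminus U$ and $U$. Since $\partial U\subseteq W\cup F$, a history fixes everything that one side receives from the other. Call the data of a side *compatible* with a history if, on receiving those bits, the side sends the bits that the history assigns to it.

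Without attack, the history is $y$ exactly when $\xi$ and $\xi'$ are both compatible with $y$. Under attack, the pair is $(y,y')$ exactly when $\xi$ is compatible with $y$, $\xi'$ is compatible with $y'$, and the attacker's own coins give the prescribed samples. The same holds for initial segments. In both cases, conditioning leaves $\xi$ and $\xi'$ independent, each with its prior restricted to compatible data.

It follows that $P_a$ and $Q$ give $(\xi,\xi')$ the same conditional law given $(y,y')$. It also follows that, under attack, a transmitted bit has conditional law $p_t$ given its sender's history.

We may therefore compare the laws of $(y,y')$ alone. On the support of $Q$,
$$Q(y,y')=\frac{P(y)P(y')}{P(w)}=\frac1{P(w)}\prod_{\text{slots }t\text{ of }W\cup F}p_t(y_t|y)\,p_t(y'_t|y').$$
The product for $P_a(y,y')$ contains both factors at a slot of $F$. At a slot of $W$ it contains only the factor of the sender's side. Writing $y^{[t]}$ for the history of the other side,
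$$\frac{Q(y,y')}{P_a(y,y')}=\frac1{P(w)}\prod_{\text{slots }t\text{ of }W}p_t(w_t|y^{[t]}).$$
Under $Q$, each of $y$ and $y'$ has law $P$. The expected logarithm of this ratio is thus $H(\Pi_W)-h(W|W\cup F)$. ∎

The attacker will choose $W$ at random, in the spirit of the pinning method [19]. We turn divergence into success probability as in [20].

**Proof of Theorem 2.** Take an agent of degree $d$, and fix all coins and all other inputs. The bits on its links determine the other agents' commands, and hence its input. So $dB\ge R_0\ge R/2$.

For the second bound, first let $\delta>0$. Choose $A$ attaining (1), and put $a=|A|$. Take $U_1,\dots,U_\nu$ from Lemma 1, so that $\nu=\beta_fa$, and let $F_i=\partial U_i\setminus A$. Draw $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,\nu\}$. For $l\ge0$ set
$$W_l=A\cup F_{i_1}\cup\dots\cup F_{i_l},\qquad D_l=\mathbb E\big[h(W_l|W_l)-h(W_l|W_{l+1})\big],$$
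where $\mathbb E$ averages over the indices. Note that $D_l\ge0$.

*Step 1: the load bounds a harmonic sum of the $D_l$.* Let $e_l=\mathbb E\,h(A|W_l)$ and, for $l\ge1$, let $e'_l=\mathbb E\,h(F_{i_1}|W_l)$. Both sequences are nonnegative and nonincreasing, with $e_0\le aB$ and $e'_1\le fB$.

Every slot of $W_l$ contributes a nonnegative term to $D_l$, and belongs to $A$ or to one of $F_{i_1},\dots,F_{i_l}$. By symmetry of the indices,
$$D_l\le(e_l-e_{l+1})+l\,(e'_l-e'_{l+1}),$$
where the last term is absent for $l=0$. Dividing by $a+l$ and telescoping gives
$$\sum_{l\ge0}\frac{D_l}{a+l}\le B+fB\le2fB.\tag{9}$$

*Step 2: security makes many $D_l$ large.* Let $Z=\nu R_0/(8fB)$ and suppose $a+l\le Z$. By Lemma 1(ii), the vectors $Y_i=X(U_i)\bmod q$ are independent and uniform. Hence, for each value of $W_l$,
$$\frac1\nu\sum_{i=1}^\nu I(Y_i;\Pi_{W_l})\le\frac{H(\Pi_{W_l})}\nu\le\frac{(a+l)fB}\nu\le\frac{R_0}8.$$

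Apply Lemma 4 with $W=W_l$ and $U=U_i$, where $i=i_{l+1}$. Then $|F|\le f$ and $W\cup F=W_{l+1}$. Let $Y_i$ and $Y'_i$ be the values in the two runs. They are conditionally independent given $\Pi_{W_l}$, so Fano's inequality yields
$$\Pr(Y_i=Y'_i)\le\frac{I(Y_i;\Pi_{W_l})+1}{R_0}.$$
The index $i_{l+1}$ is independent of $W_l$. The average of this probability is therefore at most $1/8+1/3=11/24$.

If $Y_i\ne Y'_i$, the minimizer for the spliced inputs differs from that of the first run by at least $3\varepsilon$ in some coordinate. The agents outside $U$ still output their commands from the first run, and nobody raises an alarm. Thus $\mathbb E\,Q(\text{failure})\ge13/24>1/2$.

Security gives $P_a(\text{failure})\le2^{-k}$ for every choice of indices. Data processing, applied to the failure event, gives
$$\mathrm{KL}(Q\|P_a)\ge k\,Q(\text{failure})-1.$$
Averaging, and using Lemma 4 and $k\ge4$, we obtain
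$$D_l\ge k/2-1\ge k/4\qquad\text{whenever }a+l\le Z.\tag{10}$$

*Step 3: conclusion.* By (9) and (10),
$$2fB\ge\frac k4\ln\frac Za\ge\frac k4\ln\frac{\beta_fR}{16fB}.$$
This holds trivially if $Z<a$. With $x=8fB/k$ it reads $2xe^x\ge\beta_fR/k$. Since $e^{2x}-1\ge2xe^x$,
$$B\ge\frac k{16f}\ln\Big(1+\frac{\beta_fR}k\Big)\ge\frac{\Phi(\beta_f)}{24f}.$$
A protocol with $\delta=0$ is secure for every finite $k$, so that case follows by letting $k\to\infty$. ∎

A ring has $d=2$ and $\beta_1=N-1$. Theorems 1 and 2 therefore match.

**Corollary 1.** Under Assumption 1, the maximum of $B_c$ over connected graphs with $N$ agents is
$$\Theta\Big(R+k\log\Big(1+\frac{NR}k\Big)\Big).$$
On the ring, both $B_c$ and $B_1$ have this order.

**Remark 2.** The bound $\Phi(\beta_f)/(24f)$ uses the load only through $H(\Pi_{\{e\}})\le B$ for each link $e$. It therefore also bounds the link entropy of event-triggered protocols, with silence counted as a symbol. It remains valid if attack-free runs may err or raise an alarm with probability $1/50$, because $13/24-2/50>1/2$.

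**Remark 3.** Take any class of costs with unique minimizers that contains (3). Suppose its optimal attack-free load $\ell$ on the ring is finite. For $k\le R$, its optimal secure load there is $\Theta(\ell+k\log N)$. The lower bound follows from $B\ge\ell$ and Theorem 2. The upper bound follows from Theorem 1 and
$$k\log(1+N\ell/k)\le k\log N+\ell/\ln2.\tag{11}$$

A deterministic protocol that is secure with some $\delta<1$ is secure with $\delta=0$. In model $\mathcal A_c$, even a complete graph does not help such protocols.

**Theorem 3.** Let $\mathcal G$ be 2-vertex-connected, and consider an $(\varepsilon,0)$-secure protocol for (3) in model $\mathcal A_c$. For inputs of the form (8), the attack-free bits on *any single link* determine all of $\eta_1,\dots,\eta_N$. Hence every link has at least $NR/2$ slots, and $B_c=\Theta(NR)$.

**Proof.** Suppose two attack-free runs, with inputs $X$ and $X'$, agree on a link $e=\{s,t\}$. Order the vertices from $s$ to $t$ as in Section 2.2, and let $U$ be a nonempty proper prefix. The set $F=\partial U\setminus\{e\}$ is admissible.

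Give $U$ the inputs and coins of the first run, and its complement those of the second. These coins have positive probability. Let the attacker deliver to each side, on $F$, the bits of that side's run. By induction over the slots, each side repeats its run, so there is no alarm. Since $\delta=0$, both sides must be accurate for the spliced inputs:
$$X(\mathcal V)=X(U)+X'(\mathcal V\setminus U)=X'(\mathcal V).$$
Thus all prefix sums of $X$ and $X'$ agree, and $X=X'$. The link must distinguish $2^{NR_0}$ inputs. The upper bound is Theorem 1. ∎

### 5.3 Networks that admit scalable diagnosis

For a bounded number of attacked links, fragility is the only obstacle to scalability. The next two theorems are proved in Appendices II and III.

**Theorem 4.** Let $\mathcal G$ be $(f+1)$-edge-connected. In model $\mathcal A_f$, every base protocol of load $\ell$ has a deterministic monitor that never misses, with load at most
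$$\big\lceil4f(1+2f^2\beta_f)^f(\ell+\log|\mathcal E|)\big\rceil.$$
Consequently, for fixed $f$ and any family of $(f+1)$-edge-connected graphs, the following are equivalent:

(a) $\beta_f$ is bounded on the family;

(b) with $\delta=0$, the ratio $B_f/R$ is bounded over the family and all $\varepsilon\le(3N)^{-2}$;

(c) the same holds with $\delta=\varepsilon^m$.

**Theorem 5.** Under Assumption 1, every 2-edge-connected graph with minimum degree $d$ satisfies
$$B_1=\Omega\big(R/d+\Phi(\beta_1)\big),\qquad B_1=O\big(R+\Phi(\beta_1)\big).$$

The two bounds match whenever $d$ is bounded, for example on planar networks.

**Remark 4.** Edge connectivity $2f+1$ implies $\beta_f<2$. Indeed, if $c=c_f(A)\ge2$, counting the links between classes and using Lemma 1 gives $c(2f+1)/2\le|A|+f(c-1)$. Edge connectivity $2f$ does not bound $\beta_f$. A ring of $\nu$ cliques $K_{2f+1}$, with $f$ links between consecutive cliques, is $2f$-edge-connected and has $\beta_f\ge(\nu-1)/f$.

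## 6 Secure countermeasure against link attacks

Run (5), and append the monitor of Theorem 1 to every epoch. Each agent keeps a flag, which it sends to its neighbors once per epoch. It sets the flag permanently when it raises an alarm or receives a set flag. At the end of epoch $t$, agent $j$ commands a preset secure state $y_s^{(j)}$ if its flag is set. Otherwise it commands its copy of $s_{t+1}$.

**Theorem 6.** Let Assumption 2 hold and $0<\delta\le\min\{1/16,1/\log N\}$. Suppose the links that are never attacked form a connected spanning graph. Then:

(a) All signals of the plants (2) and controllers (6) are bounded.

(b) Without attack, no flag is set and all outputs converge to a common minimizer of $\sum_jg^{(j)}$.

(c) Under any such attack, with probability at least $1-\delta$, either the conclusion of (b) holds, or all flags are eventually set and $y^{(j)}\to y_s^{(j)}$ for every $j$.

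The load of epoch $t$ is $O(m\log(Nt(1+\Gamma))+k\log N)$.

**Proof.** Every command lies in $\mathcal Y$ or is a secure state, so Lemma 2 gives (a) and (b).

If one flag is set, the healthy links set all flags within $N-1$ further epochs. Lemma 2(b) then gives convergence to the secure states. If no flag is set and no epoch is corrupted, the agents compute (5) exactly, and Lemma 2 applies. In the remaining case the monitor misses the first corrupted epoch. Whether an epoch is the first corrupted one is determined before its monitor starts, so this case has probability at most $\delta$. The load follows from Theorem 1 and (11). ∎

## 7 Illustrative examples

The following values are computed from the bounds above.

**A long ring.** Let $N=2^{14}$, $m=1$ and $\varepsilon=2^{-32}$. The unprotected protocol (4) has load 94. For $\delta=2^{-32}$ we have $J=15$ and $k'=36$. The protected protocol then has load at most $94+8(94+15\cdot36)=5166$. By Theorem 3, every deterministic secure protocol needs at least $262144$ bits on each link.

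**Equal connectivity, different cost.** Let $f=2$. The wheel and the circular ladder both have edge connectivity 3.

In a wheel, a rim vertex has three disjoint paths to the hub if its own links and its two rim neighbors' spokes are present. Deleting a link destroys this property for at most three vertices. Thus $\beta_2\le3$, and $B_2=\Theta(R)$ even for $\delta=0$.

In a circular ladder, delete the two links between one pair of consecutive rungs. At least $N/2$ classes result, so $\beta_2\ge(N-2)/4$. Theorems 1 and 2 give $B_2=\Theta(R\log N)$ for $\delta=\varepsilon^m$, and $B_2=\Theta(NR)$ for $\delta=0$.

## 8 Conclusions

For rendezvous under Assumption 1, we determined the worst-case order of the link load needed to detect harmful link attacks without keys. At $k=R$ the cost is a factor $\log N$ above $R$, and without misses it is a factor $N$. Against a fixed number of attacked links, a constant factor is possible in these two regimes exactly when the fragility is bounded.

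For $f\ge2$, the exact dependence on $\beta_f$ remains open. The monitors detect attacks but do not locate the attacked links, and dishonest agents are not covered. The lower bounds do not apply when secret keys or computational assumptions are available.

## Appendix I

**Proof of Lemma 2.** (a) Let $\bar g=N^{-1}\sum_jg^{(j)}$. Then $\|S_t/(Nt)-\nabla\bar g(s_t)\|_\infty\le1/t$. For every minimizer $y\in\mathcal Y$, convexity and nonexpansiveness of the projection give
$$\|s_{t+1}-y\|^2\le\|s_t-y\|^2-\frac2t\big(\bar g(s_t)-\bar g(y)\big)+\frac C{t^2},$$
with $C=C(m,\Gamma)$. Hence $\|s_t-y\|$ converges and $\liminf\bar g(s_t)=\bar g(y)$. Some cluster point of $(s_t)$ is therefore a minimizer. Taking it as $y$ shows that the whole sequence converges.

(b) For $V=\frac12\sum_i(\|z_i\|^2+\|\theta-\hat\theta_i\|^2)$, the law (6) gives $\dot V=-\sum_i\|z_i\|^2$. So $z_i$ and $\hat\theta_i$ are bounded, and $z_i\in L_2$. The signals $\rho,\dots,\rho^{(n)}$ are bounded. By induction on $i$, so are $x_i$ and $\alpha_i$, and then $u$ and $\dot z_i$. The solution thus exists for all time, and Barbalat's lemma gives $z_1\to0$. If $r$ converges, $\rho$ has the same limit. ∎

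## Appendix II

**Proof of Theorem 4.** Put $\gamma=1/(1+2f^2\beta_f)$ and $p=\gamma^f/2$. We first construct a random spanning tree that avoids any given $f$ links with probability at least $p$. The ordering argument adapts contention resolution for matroids [21].

*Step 1: ordering the links.* Call $e\notin A$ *fragile for $A$* if it lies in a cut of $\mathcal G-A$ with at most $f$ links. This property persists when links other than $e$ are added to $A$. By Lemma 1, at most $f\beta_f|A|$ links are fragile for $A$. This includes $A=\emptyset$, since $\mathcal G$ is $(f+1)$-edge-connected.

Let $E'\subseteq\mathcal E$ be nonempty, and let $A$ contain each link of $E'$ independently with probability $\gamma$. Counting fragile links gives
$$(1-\gamma)\sum_{e\in E'}\Pr\big(e\text{ is fragile for }A\setminus\{e\}\big)\le f\beta_f\gamma|E'|.$$
So this probability is at most $1/(2f)$ for some $e\in E'$. Place that link last in $E'$, and repeat with the remaining links. Starting from $\mathcal E$, we obtain an order in which each link is fragile for a $\gamma$-sample of its predecessors with probability at most $1/(2f)$.

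*Step 2: the random tree.* Take a $\gamma$-sample $A$ of $\mathcal E$. Process its links in order, deleting each one unless this would disconnect the graph. Let $T$ be a spanning tree of what remains.

Fix $F$ with $|F|=f$, and condition on $F\subseteq A$, an event of probability $\gamma^f$. Suppose $e\in F$ is not deleted. Then some cut through $e$ consists only of $e$ and earlier links of $A$. So $e$ is fragile for the earlier links of $A\setminus F$. The law of that set is unaffected by the conditioning. By monotonicity and Step 1, this event has probability at most $1/(2f)$. A union bound over $e\in F$ gives $\Pr(T\cap F=\emptyset)\ge p$.

*Step 3: parity checks.* We aggregate linear sketches of the mismatches along trees, an idea also used in [6]. A *check* consists of a spanning tree $T$ and a vector $v_e\in\mathbb F_2^\ell$ for each link. Each agent sums, over its links $e$, the inner product of $v_e$ with its record of $e$. These bits are added modulo 2 along $T$, and the root raises an alarm if the total is 1. A check has load at most 1.

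Let $\Delta_e$ be the difference of the two records of $e$. If $T$ avoids the attacked links, the total is $\sum_e\langle v_e,\Delta_e\rangle$. In particular, there is no alarm without attack.

Draw $T$ as in Step 2 and the $v_e$ uniformly. For a fixed $f$-set $F$ and a fixed nonzero $\Delta$ supported on $F$, the check avoids $F$ and has total 1 with probability at least $p/2$. There are at most $(|\mathcal E|2^\ell)^f$ such pairs. Draw
$$K=\big\lceil2f(\ell+\log|\mathcal E|)/p\big\rceil$$
independent checks. Since $(|\mathcal E|2^\ell)^fe^{-pK/2}<1$, some fixed list of $K$ checks detects every pair. This list is the required monitor.

*Step 4: the equivalence.* By (4) and $\log|\mathcal E|\le R$, (a) implies (b). Clearly (b) implies (c). In (c) we have $k=R$, so Theorem 2 gives $B_f/R\ge\log(1+\beta_f)/(24f)$. Hence (c) implies (a). ∎

## Appendix III

**Proof of Theorem 5.** The lower bound follows from Theorem 2. For the upper bound we construct a monitor for any base protocol of load $\ell$.

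*Step 1: series classes.* Put two links in the same *series class* if they lie on exactly the same cycles. In a 2-edge-connected graph, two distinct links are in one class if and only if they form a cut. Let $s$ be the largest class size. Deleting one link of that class turns the other $s-1$ into bridges, so $s\le1+\beta_1$.

Choose a representative of each class, and contract all other links. The resulting multigraph has no cut with fewer than three links. After doubling its links, it has three edge-disjoint spanning trees. Each representative is missed by at least one of them. Hence the representatives are covered by three sets $I$, each with $\mathcal G-I$ connected. We run one monitor for each $I$. It protects the union $E_I$ of the classes represented in $I$.

*Step 2: disjoint walks.* Contract each component of $\mathcal G-E_I$ to obtain a multigraph $\mathcal H$ with link set $E_I$, allowing loops. A cycle of $\mathcal H$ lifts to a cycle of $\mathcal G$, so it is a union of classes. It follows that the connected graph $\mathcal H-I$ is a tree, and that the fundamental cycle of $e\in I$ is exactly the class of $e$. Thus the cycles of $\mathcal H$ are precisely these classes, and $\mathcal H$ is a cactus.

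Root $\mathcal H$, and call the vertex of a cycle nearest the root its *top*. Each vertex is a non-top vertex of at most one cycle.

Fix a spanning tree in each component of $\mathcal G-E_I$. Lift each cycle of $\mathcal H$ to a walk that starts and ends in its top component. Its steps are the links of the class and the tree paths joining them inside the non-top components. No link of $\mathcal G$ is used by two steps, even of different walks. Pad all walks to a common length $2^J$, with $2s\le2^J<4s$.

*Step 3: the monitor.* Generate digests along all these walks with common seeds. The strings are the records on links of $E_I$, and zeros on the other steps. Then perform three tests, raising an alarm if any fails.

- Neighbors in $\mathcal G$ compare their seeds.
- Consecutive positions of each walk compare their level-$J$ digests.
- Each component adds bitwise modulo 2, along its tree, the level-$J$ digests at both ends of all walks that start in it. The sum must be zero.

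Without attack all tests pass. Suppose the records of $e\in E_I$ differ. Then $e$ is the only attacked link. If the first test passes, all agents use the root's seeds, because $\mathcal G-e$ is connected. Outside the event of Lemma 3, which has probability at most $\delta$, the level-$J$ digests on the walk through $e$ are then not all equal.

If the second test also passes, these digests can change only across $e$. The two ends of this walk therefore differ, while the ends of every other walk agree. The component trees avoid $e$, so the third test fails.

The three sets $E_I$ cover $\mathcal E$, so the miss probability is at most $\delta$. By (7), the total load is
$$O\big(\ell+k\log(1+s\ell/k)\big)=O\big(\ell+k\log(1+\beta_1\ell/k)\big).$$
Applying this to (4) proves the upper bound. ∎
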